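\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Input-to-state stability of a hybrid multi-observer: a short proof under a sharp condition on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid multi-observer of Petri, Postoyan, Astolfi, Ne\v{s}i\'c and Andrieu runs a nominal observer next to copies with other gains, and selects the one with the smallest discounted cost. The selected estimation error is known to be input-to-state stable when the nominal observer has an exponential input-to-state Lyapunov function, the output map satisfies a Lipschitz-type bound, the discount rate does not exceed the nominal decay rate, and the output error has a positive definite weight in the cost. The existing proof analyzes a nonsmooth hybrid Lyapunov function. We replace it by one monotonicity observation and one scalar integration, which treat the schemes with and without resets together and give explicit bounds. Singular weights are also covered, under a kernel condition relating them to the gains. The original statement allows singular weights without this condition and is false in that generality: whenever the condition fails, we construct a linear plant for which the selected estimate diverges.
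\end{abstract}

\section{Introduction}\label{sec:intro}

Choosing an observer gain means trading speed of convergence against sensitivity to noise, and for nonlinear systems few gains come with a convergence proof. The hybrid multi-observer of Petri \emph{et al.} \cite{petri2025}, which builds on \cite{petri2022}, makes the other gains usable. A nominal observer with a known robust stability property is run in parallel with copies that have arbitrary gains. Each of these \emph{modes} is scored by a monitoring variable $\eta_k$, and a mode $\sigma$ with the lowest score provides the state estimate. At a switch, the additional modes may be reset. The main result, \cite[Theorem~1]{petri2025}, states that the selected estimation error is input-to-state stable although the additional modes may be unstable.\footnote{All statements about \cite{petri2025}, including the numbering, refer to its arXiv version.}

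To the best of our knowledge, the only existing proof is the one in \cite{petri2025}, whose strategy already appears in \cite{petri2022}. It is based on the function
\begin{equation}\label{eq:U}
\begin{aligned}
U={}&c_1(aV(e_1)+\eta_1)+c_2\max_k\{bV(e_k)-\eta_k,0\}\\
&+c_3\max\{\eta_\sigma-\eta_1,0\},
\end{aligned}
\end{equation}
where $V$ is the Lyapunov function of the nominal observer and $e_k$ is the estimation error of mode $k$. Five constants are tuned to make $U$ positive and decreasing. Its Clarke derivative is estimated case by case, using the tangent cone to the flow set, and jumps require a further case analysis. For the passage from these pointwise inequalities to a bound on the solutions, \cite{petri2025} refers to the thesis \cite{petri2023}.

In this note, we show that no Lyapunov function for the overall system is needed. For suitable constants $c$ and $p$, and with $\nu$ the discount rate of the scores, the signed quantity
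\[
\E^{\nu t}\big(V(e_k)-c\eta_k-p\big)
\]
does not increase along flows. At a jump, each mode receives the estimate of some mode together with at least that mode's score. The largest of these quantities therefore never increases, so every mode has an error bounded in terms of its own score. The selected score is at most the nominal one, which is the output of a stable first-order filter driven by the nominal observer. This gives the theorem.

The ingredients have precedents. Viewing a change of gain as a perturbation of the nominal observer is the idea of \cite[Lemma~1]{petri2025}, and the difference between $V(e_k)$ and $\eta_k$ appears in the middle term of \eqref{eq:U}. Comparing a dissipation function with a filtered output is the norm-estimator argument of \cite{sontag1997,krichman2001}, used for hybrid supervisors in \cite{sanfelice2013}. Bounding an error by a cost, and this cost by that of an auxiliary observer, is also the pattern of the discrete-time moving horizon results in \cite{schiller2023a,schiller2023b}. What we add is the observation that the norm-estimator bound survives all switches and resets, and that it can replace the analysis of \eqref{eq:U} altogether.

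We use the assumptions of \cite{petri2025}, with one correction. The scores involve two weights, $\Lambda_1$ for the output error and $\Lambda_2$ for the correction effort. The theorem is stated in \cite{petri2025} when either weight is positive definite, but its proof picks $b$ in \eqref{eq:U} between $0$ and a multiple of $\lambda_{\min}(\Lambda_1)$, and thus needs $\Lambda_1$ positive definite. For singular $\Lambda_1$ the statement can be false (Proposition~\ref{prop:sharp}). Our Theorem~\ref{thm:iss} covers every positive definite $\Lambda_1$, and in fact every choice of gains and weights for which the statement holds for all admissible plants. We also give a short proof of the performance result \cite[Theorem~2]{petri2025}, for equal initial scores.

\smallskip
\noindent\textbf{Notation and Preliminaries.}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the induced matrix norm, and $\norm{v}_{[0,t]}$ for the essential supremum of $|v|$ on $[0,t]$. The classes $\Kinf$ and $\KL$ and hybrid time domains are as in \cite{goebel2012}. Inputs are measurable and locally essentially bounded. As in \cite{heemels2021}, a solution $q$ to a hybrid system with flow set $\mathcal{C}$ and jump set $\mathcal{D}$ is locally absolutely continuous on each interval $I^j:=\{t:(t,j)\in\dom q\}$. It lies in $\mathcal{C}$ and satisfies the flow equation for almost all $t\in I^j$, and it jumps only from $\mathcal{D}$, according to the jump rule. Solutions need not be unique, complete or free of Zeno behavior.

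\section{Problem statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f_p(x,u,v),\qquad y=h(x,w),
\end{equation}
with state $x\in\R^{n_x}$, output $y\in\R^{n_y}$, known input $u\in\mathcal{U}$, disturbance $v\in\mathcal{V}$ and noise $w\in\mathcal{W}$, where $\mathcal{U}$, $\mathcal{V}$, $\mathcal{W}$ are closed subsets of Euclidean spaces. Let $N\geq1$ and $\I:=\{1,\dots,N+1\}$. Mode $k\in\I$ is
\begin{equation}\label{eq:modes}
\dot{\hat x}_k=f_o\big(\hat x_k,u,L_k(y-\hat y_k)\big),\qquad \hat y_k=h(\hat x_k,0),
\end{equation}
with gain $L_k\in\R^{n_L\times n_y}$ and error $e_k:=x-\hat x_k$. Mode $1$ is the nominal observer, and it is the only one required to be stable.

\begin{ass}\label{ass:nominal}
There are a continuously differentiable $V:\R^{n_x}\to\R_{\geq0}$, functions $\underline\alpha,\overline\alpha,\psi_1,\psi_2\in\Kinf$ and constants $\alpha>0$, $\gamma\geq0$ such that
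\begin{equation}\label{eq:sandwich}
\underline\alpha(|x-\hat x|)\leq V(x-\hat x)\leq\overline\alpha(|x-\hat x|),
\end{equation}
\begin{multline}\label{eq:dissipation}
\big\langle\nabla V(x-\hat x),\,f_p(x,u,v)-f_o(\hat x,u,L_1(y-\hat y)+d)\big\rangle\\
\leq-\alpha V(x-\hat x)+\psi_1(|v|)+\psi_2(|w|)+\gamma|d|^2
\end{multline}
for all $x,\hat x\in\R^{n_x}$, $d\in\R^{n_L}$ and $(u,v,w)\in\mathcal{U}\times\mathcal{V}\times\mathcal{W}$, where $y=h(x,w)$ and $\hat y=h(\hat x,0)$.
\end{ass}

\begin{ass}\label{ass:output}
There are $\delta_1,\delta_2>0$ such that, for all $x,\hat x\in\R^{n_x}$ and $w\in\mathcal{W}$,
\begin{equation}\label{eq:output}
|h(x,w)-h(\hat x,0)|^2\leq\delta_1V(x-\hat x)+\delta_2|w|^2 .
\end{equation}
\end{ass}

These are Assumptions 1 and 2 of \cite{petri2025}. The second is formulated there for two arbitrary noise values, and used only in the form \eqref{eq:output}, where one of them is zero. Our aim is to bound the error of the mode selected by the scheme recalled next.

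\section{Hybrid estimation scheme}\label{sec:scheme}

\subsection{Monitoring variables}

Fix $\nu\in(0,\alpha]$ and symmetric positive semidefinite matrices $\Lambda_1\in\R^{n_y\times n_y}$, $\Lambda_2\in\R^{n_L\times n_L}$. The score $\eta_k\geq0$ of mode $k\in\I$ flows according to
\begin{equation}\label{eq:eta}
\begin{aligned}
\dot\eta_k&=-\nu\eta_k+(y-\hat y_k)^\top Q_k(y-\hat y_k),\\
Q_k&:=\Lambda_1+L_k^\top\Lambda_2L_k .
\end{aligned}
\end{equation}

\subsection{Selection criterion and reset rule}

The selected index $\sigma\in\I$ is constant along flows. At a jump, $x$ is unchanged and
\begin{equation}\label{eq:jump}
\begin{gathered}
\sigma^+\in\Pi:=\argmin_{i\in\I\setminus\{\sigma\}}\eta_i,\\
\hat x_k^+=\hat x_{\ell(k)},\qquad \eta_k^+=\eta_{\ell(k)}+\varepsilon_k\qquad(k\in\I).
\end{gathered}
\end{equation}
Here $\ell(k)$ is the mode from which $k$ takes its data. Without resets, $\ell(k)=k$ for all $k$. With resets, $\ell(1)=1$ and $\ell(k)\in\Pi$ for $k\geq2$. The penalty $\varepsilon_k$ is $0$ for $k\in\{1,\sigma^+\}$ and equals a design parameter $\varepsilon>0$ otherwise.\footnote{In \cite[(16)--(18)]{petri2025} the mode spared from the penalty is written $\sigma$. It is the newly selected mode, as in the appendix of that paper. If it were the old one, a jump from zero errors, zero scores and $\sigma=1$ would give $\eta_\sigma=\varepsilon$, and no bound like \eqref{eq:iss} could hold.}

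In \cite{petri2025}, ties within $\Pi$ are broken in favor of the smallest $\dot\eta_i$. We allow any choice, so all the solutions considered there are included.

\subsection{Hybrid model}

The state is $q:=(x,\hat x_1,\dots,\hat x_{N+1},\eta,\sigma)$, and we write $\eta:=(\eta_1,\dots,\eta_{N+1})$, $e:=(e_1,\dots,e_{N+1})$. We denote by $\mathcal{H}$ the hybrid system that flows according to \eqref{eq:plant}, \eqref{eq:modes}, \eqref{eq:eta} on $\mathcal{C}$ and jumps according to \eqref{eq:jump} on $\mathcal{D}$, where
\begin{align*}
\mathcal{C}&:=\{q:\eta_\sigma\leq\eta_k\text{ for all }k\in\I\},\\
\mathcal{D}&:=\{q:\eta_k\leq\eta_\sigma\text{ for some }k\in\I\setminus\{\sigma\}\}.
\end{align*}

\begin{lem}\label{lem:min}
Jumps of $\mathcal{H}$ do not change $\min_k\eta_k$, and every solution satisfies $\eta_\sigma=\min_k\eta_k$ at all hybrid times except possibly $(0,0)$.
\end{lem}

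\noindent\textbf{Proof:}
On $\mathcal{D}$, the indices in $\Pi$ attain $m:=\min_{k\in\I}\eta_k$. Since $\ell(\sigma^+)\in\Pi$, \eqref{eq:jump} gives $\eta^+_{\sigma^+}=m\leq\eta_k^+$ for all $k$. Thus the minimum is preserved and jumps land in $\mathcal{C}$. On a flow interval of positive length, $q$ belongs to the closed set $\mathcal{C}$ almost everywhere, hence everywhere by continuity.
\hfill$\blacksquare$

\section{Stability guarantees}\label{sec:stability}

\subsection{Input-to-state stability}

\begin{thm}\label{thm:iss}
Consider $\mathcal{H}$, with or without resets, under Assumptions \ref{ass:nominal}--\ref{ass:output} and with $\nu\in(0,\alpha]$. Suppose that $\Lambda_1$ is positive definite or, more generally, that there is $c\geq0$ with
\begin{equation}\label{eq:c}
\gamma|(L_k-L_1)z|^2\leq c\,z^\top Q_kz\qquad\forall z\in\R^{n_y},\ k\in\I .
\end{equation}
Then there are $\beta_U\in\KL$ and $\gamma_U\in\Kinf$ such that, for all inputs $u,v,w$, all solutions $q$ and all $(t,j)\in\dom q$,
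\begin{multline}\label{eq:iss}
|(e_1,\eta_1,e_\sigma,\eta_\sigma)(t,j)|\leq\beta_U\big(|(e,\eta)(0,0)|,t\big)\\
+\gamma_U\big(\norm{v}_{[0,t]}+\norm{w}_{[0,t]}\big).
\end{multline}
\end{thm}

Inequality \eqref{eq:iss} is the conclusion of \cite[Theorem~1]{petri2025}. When $\Lambda_1$ is positive definite, \eqref{eq:c} holds for arbitrary gains with $c=\gamma\max_k\norm{L_k-L_1}^2/\lambda_{\min}(\Lambda_1)$. The functions $\beta_U$ and $\gamma_U$ found below are explicit. They do not depend on $\varepsilon$ or on the use of resets, and they depend on the additional modes only through $c$.

\subsection{Proof of Theorem~\ref{thm:iss}}

Fix a solution $q$ and $(T,\bar\jmath)\in\dom q$, and consider only the hybrid times up to $(T,\bar\jmath)$. Write $V_k:=V(e_k)$ and
\begin{gather*}
R:=|(e,\eta)(0,0)|,\qquad s:=\norm{v}_{[0,T]}+\norm{w}_{[0,T]},\\
p:=(\psi_1(s)+\psi_2(s))/\nu .
\end{gather*}

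\emph{Step 1: each error is bounded by its score.}
Apply \eqref{eq:dissipation} with $\hat x=\hat x_k$ and $d=(L_k-L_1)(y-\hat y_k)$. By \eqref{eq:c} and \eqref{eq:eta}, $\gamma|d|^2\leq c(\dot\eta_k+\nu\eta_k)$. As $\nu\leq\alpha$, almost everywhere along flows,
\[
\dot V_k\leq-\nu(V_k-p)+c(\dot\eta_k+\nu\eta_k).
\]
This says that the absolutely continuous function
\[
W_k:=\E^{\nu t}(V_k-c\eta_k-p)
\]
is nonincreasing on each flow interval. At a jump, \eqref{eq:jump} gives $W_k^+\leq W_{\ell(k)}$. Hence $\max_kW_k$ never increases. Its initial value is at most $\overline\alpha(R)$, so
\begin{equation}\label{eq:key}
V_k\leq c\eta_k+\E^{-\nu t}\overline\alpha(R)+p\qquad\forall k\in\I .
\end{equation}

\emph{Step 2: the nominal score is bounded.}
For $k=1$ we have $d=0$ and $\ell(1)=1$. Step 1 therefore applies to this mode alone with $c=0$, and gives $V_1\leq\E^{-\nu t}\overline\alpha(R)+p$. With $\kappa:=1+\norm{Q_1}(\delta_1+\delta_2)/\nu$, \eqref{eq:eta} and \eqref{eq:output} then yield, almost everywhere along flows,
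\[
\dot\eta_1+\nu\eta_1\leq\nu\kappa\big(\E^{-\nu t}\overline\alpha(R)+p+s^2\big).
\]
Since $\eta_1$ does not jump, we can multiply by $\E^{\nu t}$ and integrate over $[0,T]$. We obtain $\eta_1(T,\bar\jmath)\leq\kappa B$, where
\[
B:=(1+\nu T)\E^{-\nu T}\big(R+\overline\alpha(R)\big)+p+s^2 .
\]

\emph{Step 3: conclusion.}
At $(T,\bar\jmath)$ we also have $\eta_\sigma\leq\kappa B$. This follows from Lemma~\ref{lem:min} if $(T,\bar\jmath)\neq(0,0)$, and from $\eta_\sigma\leq R\leq B$ otherwise. By \eqref{eq:key}, both $V_1$ and $V_\sigma$ are then at most $(c\kappa+1)B$. In view of \eqref{eq:sandwich}, $|(e_1,\eta_1,e_\sigma,\eta_\sigma)(T,\bar\jmath)|\leq\rho(B)$, where $\rho\in\Kinf$ is given by
\[
\rho(a):=2\kappa a+2\underline\alpha^{-1}\big((c\kappa+1)a\big).
\]
As $\rho(a+a')\leq\rho(2a)+\rho(2a')$, \eqref{eq:iss} holds with
\begin{align*}
\beta_U(R,t)&:=\rho\big(2(1+\nu t)\E^{-\nu t}(R+\overline\alpha(R))\big),\\
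\gamma_U(s)&:=\rho\big(2(\psi_1(s)+\psi_2(s))/\nu+2s^2\big).
\end{align*}
Clearly $\gamma_U\in\Kinf$, and $\beta_U\in\KL$ because $(1+\nu t)\E^{-\nu t}$ decreases to $0$.
\hfill$\blacksquare$

\begin{rem}
The maximum over the modes is taken after integration, so no nonsmooth function is differentiated. The selection criterion is used only in Step 3, after all derivatives have been computed, so the geometry of $\mathcal{C}$ plays no role. For the same reason, the proof also covers the earlier scheme of \cite{petri2022} under the hypotheses of Theorem~\ref{thm:iss}. That scheme has no penalty and ensures $\mathfrak{e}\eta_\sigma\leq\eta_1$ away from $(0,0)$ for some $\mathfrak{e}\in(0,1]$. It suffices to replace $\kappa$ by $\kappa/\mathfrak{e}$ in Step 3.
\end{rem}

\subsection{Necessity of the condition on the weights}

Condition \eqref{eq:c} holds for some $c$ whenever
\begin{equation}\label{eq:kernel}
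\ker Q_k\subseteq\ker(L_k-L_1)\qquad\forall k\in\I .
\end{equation}
Indeed, under \eqref{eq:kernel} neither side of \eqref{eq:c} changes when an element of $\ker Q_k$ is added to $z$, and $Q_k$ is positive definite on $(\ker Q_k)^\perp$. In words, a score must see every output direction in which its mode differs from the nominal one. The next proposition shows that this cannot be weakened.

\begin{prop}\label{prop:sharp}
Let $n_x\geq1$, $\nu>0$, and let the gains and weights violate \eqref{eq:kernel}. Then there are linear maps $f_p$, $h$, $f_o$ satisfying Assumptions \ref{ass:nominal}--\ref{ass:output} with $\alpha=\nu$, and a solution to $\mathcal{H}$ with $v=0$, $w=0$ that never jumps and satisfies $|e_\sigma(t,0)|=\E^{t}$ for all $t\geq0$.
\end{prop}

\noindent\textbf{Proof:}
Take $k$ and a unit vector $z\in\ker Q_k$ with $(L_k-L_1)z\neq0$. Choose $b\in\R^{n_L}$ with $b^\top(L_1-L_k)z=1+\nu$. Let $\xi:=(1,0,\dots,0)\in\R^{n_x}$, $A:=\diag(1+b^\top L_kz,-\nu,\dots,-\nu)$, and
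\begin{gather*}
f_p(x,u,v):=Ax,\qquad h(x,w):=z\xi^\top x,\\
f_o(\hat x,u,\zeta):=A\hat x+\xi b^\top\zeta .
\end{gather*}
The perturbed nominal error obeys $\dot e_1=-\nu e_1-\xi b^\top d$. By Young's inequality, both assumptions hold with $V=|\cdot|^2$, $\alpha=\nu$, $\gamma=|b|^2/\nu$ and $\delta_1=\delta_2=1$.

Start from $\sigma=k$, $e_k=\xi$, $\eta_k=0$, and from $e_i=0$, $\eta_i=1$ for $i\neq k$. Along the flow, $e_k=\E^t\xi$ and $y-\hat y_k=\E^tz\in\ker Q_k$, so $\eta_k$ stays at $0$. For $i\neq k$, $e_i=0$ and $\eta_i=\E^{-\nu t}>0$. The solution thus remains in $\mathcal{C}\setminus\mathcal{D}$, with $\sigma=k$.
\hfill$\blacksquare$

Consequently, for given gains, weights and $\nu$, the conclusion of Theorem~\ref{thm:iss} holds for all plants and observers satisfying Assumptions \ref{ass:nominal}--\ref{ass:output} with $\alpha\geq\nu$ if and only if \eqref{eq:kernel} holds. The simplest failure is the scalar system $\dot x=x$, $y=x$, $\dot{\hat x}_k=\hat x_k+L_k(y-\hat x_k)$ with
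\[
L_1=2,\quad L_2=0,\quad\Lambda_1=0,\quad\Lambda_2=1,\quad\nu=1 .
\]
These data are admitted by the statement in \cite{petri2025}. The open-loop mode makes no correction effort, so it can keep a zero score while it diverges. The numerical examples in \cite{petri2025} use $\Lambda_1=1$ and are not affected.

\section{Performance improvement}\label{sec:performance}

The second theorem of \cite{petri2025} compares the costs $J_\sigma(t,j)$ and $J_1(t,j)$, defined as the integrals of $\eta_\sigma$ and $\eta_1$ over the flow intervals of a solution up to $(t,j)$. Its strict inequality is proved there using completeness of maximal solutions and an average dwell-time. Looking backward in time removes the need for both, and for Assumptions \ref{ass:nominal}--\ref{ass:output}.

\begin{thm}\label{thm:performance}
Let $q$ be a solution to $\mathcal{H}$ whose initial scores are all equal. Then $J_\sigma\leq J_1$ on $\dom q$. If $\eta_\sigma<\eta_1$ at some $(t^\star,j^\star)\in\dom q$, then $J_\sigma(t,j)<J_1(t,j)$ for all $(t,j)\in\dom q$ with $t\geq t^\star$.
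\end{thm}

\noindent\textbf{Proof:}
By Lemma~\ref{lem:min} and the initial condition, $\Delta:=\eta_1-\eta_\sigma=\eta_1-\min_k\eta_k$ is nonnegative and unchanged by jumps. It is therefore a continuous function of $t$ alone, with $\Delta(0)=0$, and $J_1(t,j)-J_\sigma(t,j)=\int_0^t\Delta(\tau)\,d\tau\geq0$. If $\Delta(t^\star)>0$, then $t^\star>0$ and $\Delta$ is positive on an interval ending at $t^\star$. The integral is then positive for all $t\geq t^\star$.
\hfill$\blacksquare$

\section{Conclusion}

Under the assumptions of \cite{petri2025} and the kernel condition \eqref{eq:kernel}, input-to-state stability of the hybrid multi-observer follows from the single invariant \eqref{eq:key} and a linear estimate on the nominal score. The kernel condition is automatic when the output error has a positive definite weight, and no weaker condition on the gains and weights works for all admissible plants. The invariant holds under any reset that passes on an estimate together with at least its score, which may be useful in the design of other reset rules.

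\end{document}
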